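# Optimal Interventions under Monetary Budgets in Coupled-Activity Network Games: Hidden Convexity and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a planner who sets prices for networked producers in order to move their effort from unsustainable activities to a sustainable one. The model is the linear-quadratic game that Parasnis and Amin apply to forestry, extended to any number of activities, under the usual spectral condition. They bound each per-unit price. We leave the prices free and bound the money actually spent, while capping unsustainable effort and guaranteeing each producer a minimum utility.

Although this problem is non-convex, one semidefinite program solves it exactly, on every network and for every concave welfare function, under two conditions. Cross-activity spillovers must be weak ($\mu\le\beta\delta$), and the sustainable good must not start out cheaper than any other. If it is cheaper by at most $\gamma$, the same method attains the optimal welfare and overspends by at most $\gamma\tau$, where $\tau$ is the cap on unsustainable effort. Dropping either condition makes the problem NP-hard in general. Reducing the overspending bound by any constant factor would give a constant-factor approximation for uniform sparsest cut.

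For two activities, we also show that the zero-budget policy of Parasnis and Amin runs a monetary deficit. At uniform and equal initial prices with $\mu<\beta\delta$, we find an explicit threshold $d^*$ such that unsustainable effort can be eliminated with no public money and no losers if the average degree is at least $d^*$, but not if the spectral radius is below $d^*$.

## 1 Introduction

Premiums and penalties are among the main tools for steering commodity producers away from protected forests. Their effects spread, because neighboring cultivators share equipment and know-how in both legal and illegal production. Parasnis and Amin [1] model these interactions as a network game with coupled activities. They ask which prices maximize welfare while keeping unsustainable effort below a tolerance, and whether this can be done without outside funding and without hurting any cultivator.

Two issues motivate this article. First, the budget in [1] limits each *price*, whereas a planner pays prices times quantities. The difference matters: we show that the zero-budget policy of [1] always pays more in premiums than it collects in penalties. Second, optimal policies are obtained in [1] only in special cases, and they mostly put each price at one of its bounds. A monetary budget offers no such candidate, because the planner must divide one sum among all agents and activities.

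We therefore address the following question: *given a sum of money, limits on unsustainable effort, and a utility guarantee for each agent, which prices are optimal?*

This problem poses several technical challenges. Equilibrium utilities are convex in effort, so each guarantee is a non-convex constraint. Good policies also drive some efforts to zero, which invalidates the closed-form equilibrium, and the vanishing efforts are not known in advance. We handle both difficulties by letting the planner randomize, which makes the problem convex, and then removing the randomness one agent at a time.

### Our Contributions

Below, $\beta$ measures substitutability between an agent's activities, and $\delta$ and $\mu$ measure intra-activity and cross-activity spillovers. The *price gap* $\gamma\ge0$ is the largest amount by which another good initially pays more than the sustainable good. All results assume the standard spectral condition (Assumption 1).

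1. ***Purification and a sharp threshold for convexity:*** If $\mu\le\beta\delta$ and $\gamma=0$, every randomized policy can be replaced by a deterministic one that gives each agent its expected utility, and in which neither the outlay nor any unsustainable effort exceeds its expectation (Theorem 1). For $\gamma=0$ and any network with a link, the set of attainable outcomes is convex *if and only if* $\mu\le\beta\delta$ (Theorem 2).

2. ***Optimal policies on every network:*** If $\mu\le\beta\delta$, one semidefinite program and an explicit rounding step attain at least the optimal welfare and meet all environmental and individual constraints. The budget is met if $\gamma=0$, and is otherwise exceeded by at most $\gamma\tau$ (Theorem 3). This holds for any number of activities and any concave welfare function.

3. ***Matching hardness results:*** With two activities, the problem is NP-hard for every fixed ratio $\mu/\delta>\beta$ even if $\gamma=0$, for a piecewise linear welfare function. For every fixed ratio $\mu/\delta<\beta$, it is NP-hard for total utility once $\gamma>0$ is allowed. In that case, improving the bound $\gamma\tau$ by a constant factor is at least as hard as approximating uniform sparsest cut within a constant (Theorem 4).

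4. ***Self-financing policies:*** For two activities with $\mu\le\beta\delta$, positive initial efforts and a higher initial price for the sustainable good, we determine exactly when a policy can benefit the forest, the treasury and every agent at once (Theorem 5). At uniform and equal initial prices with $\mu<\beta\delta$, we give a threshold for eliminating unsustainable effort at no cost (Theorem 6).

*Notation:* Vector and matrix inequalities are entry-wise, and $\succeq$ is the semidefinite order. We write $|z|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, $e_k$ for the unit vector of activity $k$, and $\rho(G)$ for the spectral radius. All proofs follow the references.

## 2 Intervention Design Problem

There are $n$ agents and $m\ge2$ activities. Activity $A$ is sustainable, and the others form the set $\mathcal B$. The network is a symmetric non-negative matrix $G=(g_{ij})$ with zero diagonal. Agent $i$ faces prices $p_i\in\mathbb R^m$, chooses efforts $x_i\in\mathbb R^m_{\ge0}$, and receives

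$$u_i=p_i^\top x_i-\tfrac12x_i^\top Cx_i+\sum_jg_{ij}\,x_i^\top Dx_j,$$

where

$$C=(1-\beta)I+\beta\mathbf 1\mathbf 1^\top,\qquad D=(\delta-\mu)I+\mu\mathbf 1\mathbf 1^\top,\qquad 0<\beta<1,\quad 0\le\mu<\delta .$$

For $m=2$ and $\mathcal B=\{B\}$, this is the game of [1], which originates in [2]. Define

$$K=I\otimes C-G\otimes D,\qquad \delta^+=\frac{\delta+(m-1)\mu}{1+(m-1)\beta},\qquad \delta^-=\frac{\delta-\mu}{1-\beta}.$$

The following assumption is in force throughout. For $m=2$ it is Assumption 1 of [1].

**Assumption 1.** $\max\{\delta^+,\delta^-\}\,\rho(G)<1$.

The pre-intervention prices are $p^0\ge0$, with entries $p_i^{k0}$. A *policy* is a price vector $p\in\mathbb R^{nm}$. The planner pays every increase over $p^0$ and collects every decrease, so its net *outlay* at efforts $x$ is $(p-p^0)^\top x$. The price gap and the aggregate unsustainable effort are

$$\gamma=\max\Big\{0,\ \max_{i,\,k\in\mathcal B}\,(p_i^{k0}-p_i^{A0})\Big\},\qquad X(x)=\sum_i\sum_{k\in\mathcal B}x_i^k .$$

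A standard computation lets us treat efforts as the decision variables.

**Lemma 1.** *Every policy $p$ has a unique Nash equilibrium, namely the minimizer of $\frac12x^\top Kx-p^\top x$ over $x\ge0$. Every $x\ge0$ is the equilibrium of the policy $Kx$. At an equilibrium $x$, the utility of agent $i$ and the outlay equal*

$$U_i(x)=\tfrac12x_i^\top Cx_i,\qquad F(x)=x^\top Kx-(p^0)^\top x .$$

The design problem with a monetary budget is therefore

$$
\begin{aligned}
\boldsymbol P_{\mathrm M}:\quad \underset{x\ge0}{\text{Maximize}}\quad& W\big(U_1(x),\dots,U_n(x)\big)\\
\text{s.t.}\quad& F(x)\le b, &&\text{(1a)}\\
& X(x)\le\tau, &&\text{(1b)}\\
& Tx^{\mathcal B}\le\tau', &&\text{(1c)}\\
& U_i(x)\ge\underline u_i\quad\text{for all } i. &&\text{(1d)}
\end{aligned}
$$

Here $W:\mathbb R^n\to\mathbb R$ is concave, and $x^{\mathcal B}$ lists all efforts in $\mathcal B$. The optional matrix $T\ge0$ expresses further caps, for example by region or by activity. Setting $\underline u_i$ to the pre-intervention utility of agent $i$ ensures that this agent does not lose. In statements about running time, the data are rational and $W$ is a sum of minima of affine functions. This includes total utility and the minimum utility.

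**Remark 1.** $\boldsymbol P_{\mathrm M}$ replaces the price bounds of [1] with a budget, so it does not contain the problems of [1] as special cases. Its prices are agent-specific and unrestricted. In particular, a policy may tax the sustainable good of some agents.

Our positive results use the non-strict form of Assumption 2′ of [1]. It is equivalent to $\delta^+\le\delta\le\delta^-$.

**Assumption 2.** $\mu\le\beta\delta$.

### Related Works

***Interventions in Network Games:*** Galeotti, Golub and Goyal [3] maximize total utility under one quadratic adjustment cost, and Kor and Zhou [4] extend this to several activities. Zhang, Parasnis and Amin [5] allow heterogeneous technologies, with common prices and enough regularization to make the objective concave. These works use the linear formula for the equilibrium and do not measure cost as money paid. The threshold $\mu=\beta\delta$ was found in [1], where it determines whether premiums reduce unsustainable effort on every network. We show that it also determines convexity.

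***Monetary Budgets:*** Up to sign, our outlay is the monopoly profit of Candogan, Bimpikis and Ozdaglar [6]. The closest solved problem we know is that of Li and Zhou [7, Lemma 2], who maximize aggregate consumer surplus subject to a profit floor. In our terms, they treat one activity, total utility, and the single constraint (1a). Dasaratha and Shah [8] derive structural properties of optimal subsidies under a monetary budget, for one activity with endogenous links. The first-order part of our Theorem 5 follows Guesnerie's approach to tax reform [9].

***Exact Semidefinite Relaxations:*** Our relaxation is the standard one, strengthened by products of non-negativity constraints. Semidefinite relaxations are known to be exact when the off-diagonal coefficients have consistent signs [10, 11, 12]; see [13] for recent developments. With a single activity those results apply, and one rounds by taking square roots of second moments. Their sign conditions fail for $\boldsymbol P_{\mathrm M}$, since the product $x_i^Ax_i^B$ tightens (1a) and relaxes (1d). Theorem 1 supplies the rounding needed for coupled activities. Our hardness proofs are similar in spirit to those for ferromagnets with fixed magnetization [14].

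## 3 Convexity of Attainable Outcomes

Suppose the planner randomizes. Replacing each agent's random effort by its mean lowers utilities and can destroy spillovers that came from correlation between neighbors. We now give a rule that restores both.

Define the *lead* of $z\in\mathbb R^m$ as $L(z)=z^A-\max_{k\in\mathcal B}z^k$.

**Definition 1 (Conversion Path).** The *conversion path* of $\bar z\in\mathbb R^m_{\ge0}$ has two stages.

1. A level $\ell$ falls from $\max_{k\in\mathcal B}\bar z^k$ to $0$. Each effort $k\in\mathcal B$ is cut to $\min\{\bar z^k,\ell\}$, and the effort removed is added to activity $A$.
2. From the resulting point $(\mathbf 1^\top\bar z)e_A$, the effort in $A$ grows without bound.

The *tail* is the part of the path on which $L\ge0$.

**Theorem 1 (Purification).** *Suppose Assumption 2 holds. Let $\xi$ be a square-integrable random vector in $\mathbb R^{nm}$ with mean $\bar x\ge0$ and with $\mathbb E[\xi_i^k\xi_i^l]\ge0$ for all $i,k,l$. For each $i$, the tail of the conversion path of $\bar x_i$ contains exactly one point $\hat x_i$ with $\hat x_i^\top C\hat x_i=\mathbb E[\xi_i^\top C\xi_i]$. The profile $\hat x\ge0$ satisfies:*

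*(i) $U_i(\hat x)=\mathbb E\,U_i(\xi)$ for all $i$;*

*(ii) $\hat x_i^k\le\bar x_i^k$ for all $i$ and all $k\in\mathcal B$;*

*(iii) $\hat x_i^\top D\hat x_j\ge\mathbb E[\xi_i^\top D\xi_j]$ for all $i,j$;*

*(iv) $F(\hat x)\le\mathbb E\,F(\xi)+\gamma\,\big(X(\bar x)-X(\hat x)\big)$.*

Assertion (iii) is the main point. Each $\hat x_i$ is computed from the moments of agent $i$ alone, yet no pair of agents loses any spillover. The structure of the network therefore plays no role. For two activities, put $v_i=\mathbb E\,U_i(\xi)$ and $s_i=\max\{\bar x_i^A+\bar x_i^B,\sqrt{2v_i}\}$. The rule then reads

$$\hat x_i^A,\ \hat x_i^B=\frac12\left(s_i\pm\sqrt{\frac{4v_i-(1+\beta)s_i^2}{1-\beta}}\right).$$

**Remark 2.** The path does not depend on $\beta,\delta,\mu$, and the proof treats one pair of agents at a time. Theorem 1 thus extends, with the same proof, to agent-specific $\beta_i$ and link-specific $(\delta_{ij},\mu_{ij})$ with $0\le\mu_{ij}\le\min\{\beta_i,\beta_j\}\delta_{ij}$. So does Theorem 3, provided $K$ remains positive definite.

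Next, define the set of *attainable outcomes*

$$\mathcal A=\big\{(v,y,b):\ \text{some } x\ge0 \text{ has } U(x)\ge v,\ x^{\mathcal B}\le y,\ F(x)\le b\big\}.$$

**Theorem 2.** *Suppose $\gamma=0$ and $G\ne0$. Then $\mathcal A$ is convex if and only if $\mu\le\beta\delta$.*

The equivalence holds for each individual network. Below the threshold, lotteries and rotating schemes achieve nothing that fixed prices cannot. Above it, they reach strictly more outcomes.

## 4 Optimal Policies

Theorem 1 involves only first and second moments, so we optimize over those. Let $Y$ be a symmetric $nm\times nm$ matrix with $m\times m$ diagonal blocks $Y_{ii}$, and put $v_i=\frac12\operatorname{tr}(CY_{ii})$. Consider the convex program

$$
\begin{aligned}
\boldsymbol S:\quad \underset{\bar x,\,Y}{\text{Maximize}}\quad& W(v)\\
\text{s.t.}\quad& \operatorname{tr}(KY)-(p^0)^\top\bar x\le b,\quad X(\bar x)\le\tau,\quad T\bar x^{\mathcal B}\le\tau',\quad v\ge\underline u, &&\text{(2a)}\\
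& Y\succeq\bar x\bar x^\top,\quad \bar x\ge0,\quad Y_{ii}\ge0\ \text{ for all } i. &&\text{(2b)}
\end{aligned}
$$

**Theorem 3.** *Suppose Assumption 2 holds and $\boldsymbol P_{\mathrm M}$ is feasible. Then $\boldsymbol S$ has an optimal solution $(\bar x,Y)$. Let $\hat x_i$ be the point with utility $v_i$ on the tail of the conversion path of $\bar x_i$, and let $\hat p=K\hat x$.*

*(i) The policy $\hat p$ satisfies (1b)–(1d), its welfare is at least the optimal value of $\boldsymbol P_{\mathrm M}$, and its outlay is at most*

$$b+\gamma\big(\tau-X(\hat x)\big)\le b+\gamma\tau .$$

*(ii) If $\gamma=0$, then $\hat p$ is an optimal policy for $\boldsymbol P_{\mathrm M}$. The same holds for $\gamma>0$ if the first two constraints in (2a) have Lagrange multipliers $\lambda_b,\lambda_\tau$ with $\lambda_\tau>\gamma\lambda_b$.*

*(iii) A policy with the guarantees in (i), each up to an additive error $\varepsilon$, can be computed in time polynomial in the input size and $\log(1/\varepsilon)$.*

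The theorem does not assume an interior equilibrium: the program itself determines which agents abandon which activities. Any overspending comes with abatement beyond the tolerance, at a cost of at most $\gamma$ per unit. By (ii), there is no overspending once the shadow price of the tolerance, measured in money, exceeds the price gap. In the palm oil data of [1], that gap is at most about 3% of the market price.

We now show that neither condition for exactness can be dropped.

**Theorem 4.** *Fix rationals $\beta\in(0,1)$ and $\theta\in[0,1)$. Consider instances of $\boldsymbol P_{\mathrm M}$ with $m=2$, $\mu=\theta\delta$, an unweighted regular network, positive pre-intervention prices common to all agents, and only the constraints (1a) and (1b). The parameter $\delta$ is part of the input.*

*(i) If $\theta>\beta$, the problem is NP-hard for $W(u)=\sum_i\min\{u_i,\bar u\}$ with a suitable constant $\bar u$, even when $\gamma=0$.*

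*(ii) If $\theta<\beta$, the problem is NP-hard for $W(u)=\sum_iu_i$ when $\gamma>0$ is allowed.*

*(iii) In the setting of (ii), fix a rational $\eta\in(0,1)$. Suppose a polynomial-time algorithm always attains at least the optimal welfare, satisfies (1b), and spends at most $b+(1-\eta)\gamma\tau$. Then uniform sparsest cut has a polynomial-time constant-factor approximation.*

*These assertions also cover algorithms with additive error as in Theorem 3(iii).*

A recent preprint [15] shows that approximating uniform sparsest cut with rational capacities is NP-hard within every constant factor. Our proofs do not use that result. Granting it, the coefficient of $\gamma\tau$ in Theorem 3 is optimal unless P = NP.

## 5 Self-Financing Policies

In this section $m=2$, and $x^0$ denotes the pre-intervention equilibrium. A policy is *self-financing* if its outlay is at most zero, and *harmless* if no agent's utility falls below its value at $x^0$.

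Theorem 6 of [1] shows that, with a zero price-adjustment budget, a sufficiently large symmetric tax and subsidy is harmless. That policy is never self-financing.

**Proposition 1.** *Let $\rho^{\max}\ge0$ be non-zero and satisfy the sufficiency condition $\rho^{\max}\ge p^{B0}-p^{A0}$ of [1]. Then the policy $(p^{A0}+\rho^{\max},\,p^{B0}-\rho^{\max})$ has strictly positive outlay.*

Other policies can succeed. Define

$$\nu_i=p_i^{A0}\,\frac{x_i^{B0}+\beta x_i^{A0}}{x_i^{A0}+\beta x_i^{B0}}-p_i^{B0}.$$

This is the marginal outlay needed to remove a unit of agent $i$'s unsustainable effort while keeping all utilities fixed.

**Theorem 5.** *Suppose Assumption 2 holds, $x^0>0$, and $p^{A0}>p^{B0}$.*

*(i) If $\nu_1=\dots=\nu_n\ge0$, every harmless self-financing policy leaves the equilibrium at $x^0$.*

*(ii) Otherwise, some policy strictly raises every utility, strictly lowers aggregate unsustainable effort, and runs a strict surplus.*

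*(iii) If all agents have the same pre-intervention prices and $G\ne0$, then case (ii) occurs exactly when $\mu<\beta\delta$.*

The gain comes from specialization. When $\mu<\beta\delta$, neighbors who concentrate on the same activity generate more spillover at given utility levels, and no agent takes this benefit to others into account. In a dense enough network, it pays for the complete elimination of unsustainable effort.

**Theorem 6.** *Suppose $\mu<\beta\delta$ and all $2n$ pre-intervention prices equal the same positive number. Let*

$$c=\sqrt{2(1+\beta)},\qquad d^*=\frac{c-1-\beta}{(c-1)\delta-\mu}.$$

*If the average degree $\mathbf 1^\top G\mathbf 1/n$ is at least $d^*$, some harmless self-financing policy has $x^B=0$. If $\rho(G)<d^*$, no such policy exists.*

On regular networks the two conditions are complementary. For the parameters $\beta=0.2$, $\delta=0.1$, $\mu=0.01$ used in [1], we get $d^*\approx7.77$, while Assumption 1 permits $\rho(G)<80/9$. At equal prices, elimination is therefore free on every 8-regular network and costly on every network of maximum degree at most 7.

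## 6 Conclusion

We studied price interventions in coupled-activity network games when the budget is a sum of money. If $\mu\le\beta\delta$ and the sustainable good has no initial price disadvantage, the attainable outcomes form a convex set and optimal policies can be computed on every network. A price disadvantage $\gamma$ can make exact optimization NP-hard, but a reserve of $\gamma\tau$ restores tractability. A planner who must also respect per-unit price bounds, or who does not know the network, is not covered by these results.

## 7 Proof of Lemma 1

The eigenvalues of $K$ are $(1+(m-1)\beta)(1-\delta^+\lambda)$ and $(1-\beta)(1-\delta^-\lambda)$, where $\lambda$ ranges over the eigenvalues of $G$. Hence $K$ is positive definite.

The utility $u_i$ is concave in $x_i$ with gradient $(p-Kx)_i$. So $x$ is an equilibrium if and only if

$$x\ge0,\qquad Kx-p\ge0,\qquad x_i^\top(Kx-p)_i=0\ \text{ for all } i.$$

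These are the optimality conditions of the stated strongly convex program, and they hold for any $x\ge0$ when $p=Kx$. Substituting $p_i^\top x_i=x_i^\top(Kx)_i$ into the utility and the outlay gives $U_i$ and $F$. ∎

## 8 Proof of Theorem 1

Write $\langle y,z\rangle=y^\top Dz$ and $\|z\|^2=\langle z,z\rangle$. This is an inner product because $0\le\mu<\delta$.

A conversion path consists of finitely many straight pieces. The lead increases strictly along it and is non-negative at the end of the first stage. Hence the tail is a terminal part of the path, and its first point $z^\circ$ belongs to the first stage. We need three lemmas.

**Lemma 2.** *Let $y,y'$ lie in this order on one straight piece. There is $\kappa\ge0$ such that $\langle y'-y,z\rangle\ge\kappa L(z)$ for all $z\ge0$, with equality for $z$ on that piece. Moreover, $\|z\|^2$ and $z^\top Cz$ increase strictly to infinity along the tail.*

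*Proof.* In the first stage, $y'-y=\epsilon(e_A-\pi)$, where $\epsilon\ge0$ and $\pi$ is the uniform probability vector on the activities being cut. The entries of $y'-y$ sum to zero, so

$$\langle y'-y,z\rangle=\epsilon(\delta-\mu)(z^A-\pi^\top z)\ge\epsilon(\delta-\mu)L(z).$$

Equality holds on the piece, because there the activities being cut are the largest in $\mathcal B$. In the second stage, $y'-y=\epsilon e_A$ and

$$\langle y'-y,z\rangle=\epsilon\Big(\delta z^A+\mu\sum_{k\in\mathcal B}z^k\Big)\ge\epsilon\delta L(z),$$

with equality for multiples of $e_A$.

If $y\ne y'$ lie in the tail, then $\|y'\|^2-\|y\|^2=2\kappa L\big(\frac{y+y'}2\big)>0$. The same computation applies to $C$, with $(1,\beta)$ in place of $(\delta,\mu)$. Both quantities are unbounded in the second stage. ∎

**Lemma 3.** *The vector $h=z^\circ-\bar z$ satisfies $h^\top Cz^\circ=\langle h,z^\circ\rangle=0$, and $\langle h,z\rangle\ge0$ whenever $L(z)\ge0$.*

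*Proof.* Assume $h\ne0$. Then $L(z^\circ)=0$, so the $A$-entry of $z^\circ$ equals the current level $\ell$. We have $h=\sum_{k\in\mathcal B}\epsilon_k(e_A-e_k)$ with $\epsilon_k\ge0$, and $\epsilon_k>0$ only if the $k$-entry of $z^\circ$ also equals $\ell$. The claims now follow from

$$\langle h,z\rangle=(\delta-\mu)\sum_k\epsilon_k(z^A-z^k),\qquad h^\top Cz=(1-\beta)\sum_k\epsilon_k(z^A-z^k).\qquad∎$$

The next lemma is a reversed Cauchy–Schwarz inequality. It is related to the contraction property of gradient flows of convex functions [16], but we prove it directly.

**Lemma 4.** *For $a=1,2$, let $\hat z_a$ lie on a tail with first point $z_a^\circ$, and put $V_a=\|\hat z_a\|^2-\|z_a^\circ\|^2$. Then*

$$\langle\hat z_1,\hat z_2\rangle\ge\langle z_1^\circ,z_2^\circ\rangle+\sqrt{V_1V_2}.$$

*Proof.* For $t\in[0,1]$, let $y_a(t)$ be the point of the $a$-th tail with $\|y_a(t)\|^2=\|z_a^\circ\|^2+tV_a$. It is well defined by Lemma 2, and it moves from $z_a^\circ$ to $\hat z_a$. Split $[0,1]$ into finitely many intervals on each of which both $y_1$ and $y_2$ stay on one straight piece.

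On such an interval $[t,t']$, let $d_a=y_a(t')-y_a(t)$, and let $c_a$ be the midpoint of $y_a(t)$ and $y_a(t')$. Take $\kappa_a$ from Lemma 2. Then $c_a\ge0$, $L(c_a)\ge0$, and

$$2\kappa_aL(c_a)=2\langle d_a,c_a\rangle=(t'-t)V_a .$$

By Lemma 2 and the AM–GM inequality, the increase of $\langle y_1,y_2\rangle$ over the interval is

$$\langle d_1,c_2\rangle+\langle d_2,c_1\rangle\ge\kappa_1L(c_2)+\kappa_2L(c_1)\ge2\sqrt{\kappa_1L(c_1)\,\kappa_2L(c_2)}=(t'-t)\sqrt{V_1V_2}.$$

Summing over the intervals proves the lemma. ∎

*Proof of Theorem 1.* Let $x_i^\circ$ be the first point of the tail for $\bar x_i$, and let $h_i=x_i^\circ-\bar x_i$. Lemma 3 and Jensen's inequality give

$$(x_i^\circ)^\top Cx_i^\circ\le\bar x_i^\top C\bar x_i\le\mathbb E[\xi_i^\top C\xi_i].$$

By Lemma 2, $\hat x_i$ exists and is unique. Assertions (i) and (ii) hold by construction, and so does $\mathbf 1^\top\hat x_i\ge\mathbf 1^\top\bar x_i$.

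To prove (iii), we first claim that $|\hat x_i|^2\ge\mathbb E|\xi_i|^2$. If $\hat x_i$ lies in the first stage, then $\mathbf 1^\top\hat x_i=\mathbb E[\mathbf 1^\top\xi_i]$. Since $z^\top Cz=(1-\beta)|z|^2+\beta(\mathbf 1^\top z)^2$, assertion (i) gives

$$(1-\beta)\big(|\hat x_i|^2-\mathbb E|\xi_i|^2\big)=\beta\operatorname{Var}(\mathbf 1^\top\xi_i)\ge0 .$$

If $\hat x_i$ lies in the second stage, it is a multiple of $e_A$, so

$$|\hat x_i|^2=\hat x_i^\top C\hat x_i=\mathbb E|\xi_i|^2+\beta\sum_{k\ne l}\mathbb E[\xi_i^k\xi_i^l]\ge\mathbb E|\xi_i|^2 .$$

This proves the claim. Now observe that

$$D=\frac\mu\beta\,C+\Big(\delta-\frac\mu\beta\Big)I,$$

where the last coefficient is non-negative by Assumption 2. The claim and (i) therefore give $\|\hat x_i\|^2\ge\mathbb E\|\xi_i\|^2$.

Put $V_i=\|\hat x_i\|^2-\|x_i^\circ\|^2$. Lemma 3 gives $\langle\bar x_i,x_i^\circ\rangle=\|x_i^\circ\|^2$, so

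$$\mathbb E\|\xi_i-x_i^\circ\|^2=\mathbb E\|\xi_i\|^2-\|x_i^\circ\|^2\le V_i .$$

Consequently,

$$
\begin{aligned}
\mathbb E\langle\xi_i,\xi_j\rangle&=\langle x_i^\circ,x_j^\circ\rangle-\langle h_i,x_j^\circ\rangle-\langle h_j,x_i^\circ\rangle+\mathbb E\langle\xi_i-x_i^\circ,\xi_j-x_j^\circ\rangle\\
&\overset{(a)}\le\langle x_i^\circ,x_j^\circ\rangle+\sqrt{V_iV_j}\ \overset{(b)}\le\ \langle\hat x_i,\hat x_j\rangle,
\end{aligned}
$$

where (a) uses Lemma 3 and the Cauchy–Schwarz inequality, and (b) is Lemma 4. This proves (iii).

Since $G\ge0$, assertions (i) and (iii) give $\hat x^\top K\hat x\le\mathbb E[\xi^\top K\xi]$. For the linear part of $F$, we have

$$(p_i^0)^\top(\hat x_i-\bar x_i)=p_i^{A0}\,\mathbf 1^\top(\hat x_i-\bar x_i)-\sum_{k\in\mathcal B}(p_i^{k0}-p_i^{A0})(\bar x_i^k-\hat x_i^k)\ge-\gamma\sum_{k\in\mathcal B}(\bar x_i^k-\hat x_i^k).$$

Summing over $i$ proves (iv). ∎

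## 9 Proof of Theorem 2

Suppose $\mu\le\beta\delta$. Given two points of $\mathcal A$, let $\xi$ be a lottery between profiles that attain them. By Theorem 1 with $\gamma=0$, the profile $\hat x$ attains the corresponding convex combination.

Now suppose $\mu>\beta\delta$, so that $\delta^+>\delta$, and assume that $\mathcal A$ is convex. It is also closed, because $F$ has bounded sublevel sets. Let $\rho=\rho(G)>0$, and let $\phi\ge0$ be a unit eigenvector for $\rho$. The vector $z=\mathbf 1/\sqrt{\mathbf 1^\top C\mathbf 1}$ satisfies $z^\top Cz=1$ and $z^\top Dz=\delta^+$.

Fix $R>|p^0|/((\delta^+-\delta)\rho)$. Mix the outcome of $x=0$, with weight $1-\epsilon$, and the outcome of $x=R\epsilon^{-1/2}\phi\otimes z$, with weight $\epsilon$. Letting $\epsilon\to0$ shows that some $x\ge0$ has

$$U_i(x)\ge\tfrac12R^2\phi_i^2\ \text{ for all } i,\qquad x^{\mathcal B}=0,\qquad F(x)\le R^2(1-\delta^+\rho).$$

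The first two conditions give $|x|\ge R$ and $x^\top Kx\ge(1-\delta\rho)|x|^2$. Hence

$$F(x)\ge|x|^2\big(1-\delta\rho-|p^0|/R\big)>R^2(1-\delta^+\rho),$$

a contradiction. ∎

## 10 Proof of Theorem 3

(i) If $x$ is feasible for $\boldsymbol P_{\mathrm M}$, then $(x,xx^\top)$ is feasible for $\boldsymbol S$ with the same objective value. The feasible set of $\boldsymbol S$ is compact, because $|\bar x|^2\le\operatorname{tr}Y$ and

$$\lambda_{\min}(K)\operatorname{tr}Y\le b+|p^0|\sqrt{\operatorname{tr}Y}.\tag{3}$$

So $\boldsymbol S$ has an optimal solution, whose value is at least that of $\boldsymbol P_{\mathrm M}$.

Let $\xi$ be Gaussian with mean $\bar x$ and covariance $Y-\bar x\bar x^\top$. By (2b), Theorem 1 applies. It gives $U(\hat x)=v$, $\hat x^{\mathcal B}\le\bar x^{\mathcal B}$, and $F(\hat x)\le b+\gamma(\tau-X(\hat x))$. Since $T\ge0$, constraints (1b)–(1d) hold. By Lemma 1, $\hat x$ is the equilibrium of $\hat p$.

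(ii) The case $\gamma=0$ follows from (i). In the other case, note that $(\hat x,\hat x\hat x^\top)$ attains the optimal value of $\boldsymbol S$ and satisfies all its constraints except possibly the budget. The Lagrangian at this point is at most that optimal value, so

$$0\ge\lambda_b\big(b-F(\hat x)\big)+\lambda_\tau\big(\tau-X(\hat x)\big)\ge(\lambda_\tau-\gamma\lambda_b)\big(\tau-X(\hat x)\big).$$

Hence $X(\hat x)=\tau$, and (i) gives $F(\hat x)\le b$.

(iii) Assume $\varepsilon\le1$, and loosen each constraint in (2a) by $\varepsilon'=\varepsilon/(2+2\gamma)$. Let "poly" denote a polynomial in the input size. As $K$ is rational and positive definite, $\lambda_{\min}(K)\ge2^{-\mathrm{poly}}$. By (3), with $b+\varepsilon'$ in place of $b$, the loosened set lies in a ball of radius $2^{\mathrm{poly}}$. It also contains a ball of radius $\varepsilon'2^{-\mathrm{poly}}$. To find its center, move a feasible point slightly towards $(\mathbf 1,I+\mathbf 1\mathbf 1^\top)$, which satisfies (2b) strictly.

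The set has an exact polynomial-time separation oracle. The ellipsoid method [17] therefore finds a rational point in it that is $\varepsilon'$-optimal. This point satisfies (2b) exactly, so Theorem 1 applies to it. Computing $\hat x_i$ requires sorting $m-1$ numbers and solving a quadratic equation on one piece of the path. Finally, round $\hat x$ to a non-negative rational vector $\tilde x$ with $\mathrm{poly}+O(\log(1/\varepsilon))$ bits per entry, and output $K\tilde x$. ∎

## 11 Proof of Theorem 4

Fix a rational $\bar\delta>0$ small enough that $C-\bar D$ is positive definite, where $\bar D=\bar\delta\begin{pmatrix}1&\theta\\\theta&1\end{pmatrix}$. On a $d$-regular graph we take $D=\bar D/d$, so that Assumption 1 holds. Direct expansion gives

$$x^\top Kx=\sum_ix_i^\top(C-\bar D)x_i+Q(x),\qquad Q(x)=\frac1d\sum_{\text{edges }\{i,j\}}(x_i-x_j)^\top\bar D(x_i-x_j),\tag{4}$$

$$z^\top(C-\bar D)z=(1-\bar\delta)\,z^\top Cz+2\bar\delta(\beta-\theta)z^Az^B.\tag{5}$$

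Constants in this section depend only on $\beta,\theta,\bar\delta,\eta$. The letter $c$ denotes a positive constant that may change from line to line.

Call $\psi:\mathbb R^2_{\ge0}\to\mathbb R$ a *double well* if it vanishes at two points $y_0,y_1$ with $y_0^B=0$ and $y_1^B=1$, and

$$\psi(z)\ge c\min\{1,\,|z-y_0|^2,\,|z-y_1|^2\}.$$

Put $J(x)=\sum_i\psi(x_i)+Q(x)$.

### Step 1: An identity for the outlay

In both regimes we construct a double well and rationals $\nu>0$, $\omega>0$, $c_0$ such that

$$F(x)+\nu X(x)=J(x)+\omega\,W(U(x))-c_0 .\tag{6}$$

*Case $\theta<\beta$.* Let $a=\bar\delta(\beta-\theta)/(1-\beta)$. Then $1-\bar\delta-a=1-\bar\delta(1-\theta)/(1-\beta)>0$. For any $\nu\in(0,1-\bar\delta-a]$, take $p_i^{A0}=a$ and $p_i^{B0}=a+\nu$, so that $\gamma=\nu$. The function

$$\psi(z)=\tfrac a2(z^A+z^B-1)^2+a(1-\beta)z^Az^B$$

is a double well with $y_0=e_A$ and $y_1=e_B$. By (5),

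$$z^\top(C-\bar D)z-a(z^A+z^B)=\psi(z)+\big(1-\bar\delta-\tfrac a2\big)z^\top Cz-\tfrac a2 .$$

So (6) holds for total utility, with $\omega=2(1-\bar\delta)-a$ and $c_0=an/2$.

*Case $\theta>\beta$.* Take $p^0=0$ for now; positive prices are restored in Step 3. Put

$$y_0=0,\quad y_1=(2,1),\quad \bar u=\tfrac12y_1^\top Cy_1=\tfrac{5+4\beta}2,\quad \chi=2\bar\delta(\theta-\beta),\quad \nu=\tfrac{3\chi}{2+\beta},$$

$$\psi(z)=z^\top(C-\bar D)z+\nu z^B-\omega\min\{\tfrac12z^\top Cz,\bar u\},$$

where $\omega>0$ is chosen so that $\psi(y_1)=0$. Then (6) holds with $c_0=0$. It remains to show that $\psi$ is a double well.

First let $z\ge0$ lie on the arc $\frac12z^\top Cz=\bar u$. Put $\alpha_1=(2+\beta)z^A-3$ and $\alpha_2=(1+2\beta)z^B\ge0$. By (5), $\psi(z)$ is a fixed positive multiple of $(1+2\beta)^2-\alpha_1\alpha_2$. Moreover,

$$\alpha_1+\alpha_2=y_1^\top Cz-3=2(1+2\beta)-\tfrac12(z-y_1)^\top C(z-y_1).$$

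Since $\alpha_1\alpha_2\le\frac14\max\{\alpha_1+\alpha_2,0\}^2$, we get $\psi(z)\ge c|z-y_1|^2$ on the arc. By compactness, also $\psi(z)+\nu z^B\ge c$ there.

Every point of the quadrant has the form $tz$ with $z$ on the arc and $t\ge0$. We have

$$
\begin{aligned}
\psi(tz)&=t^2\psi(z)+t(1-t)\nu z^B&&\text{for } t\le1,\\
\psi(tz)&\ge\psi(z)+(t^2-1)\,z^\top(C-\bar D)z&&\text{for } t\ge1 .
\end{aligned}
$$

Thus $\psi(tz)\ge ct^2$ for $t\le\frac12$, and $\psi(tz)\ge c\,(|z-y_1|^2+|t-1|)$ for $t\ge\frac12$. So $\psi$ is a double well.

### Step 2: Encoding a graph

Let $H$ be a loopless multigraph on $q$ vertices. Let $h$ be its number of vertices plus edges, which we may assume is large. Set $d=h^{12}$ and $N=d+1$.

Replace each vertex of $H$ by a clique on $N$ agents, called a *block*. For each edge of $H$, delete one edge $\{i,i'\}$ from the block of one endpoint and one edge $\{j,j'\}$ from the block of the other, and add $\{i,j\}$ and $\{i',j'\}$. Choose all deleted edges to be disjoint. The resulting graph $G$ is simple and $d$-regular, with $n=qN$. Each block is a clique minus a matching, so splitting a block cuts at least $d-1$ edges.

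For a vertex set $Z$ of $H$, let $x^Z$ equal $y_1$ on the blocks of $Z$ and $y_0$ elsewhere. With $w=2(y_1-y_0)^\top\bar D(y_1-y_0)/d$, we have

$$J(x^Z)=w\operatorname{cut}_H(Z),\qquad X(x^Z)=N|Z| .$$

**Lemma 5.** *From any $x\ge0$ with $J(x)\le wh^2$ one can read off a set $Z$ such that*

$$\operatorname{cut}_H(Z)\le J(x)/w+O(h^{-3}),\qquad |Z|=X(x)/N+O(h^{-4}).$$

*Proof.* Since $J(x)=O(h^{-10})$, each $x_i$ lies within $O(h^{-5})$ of $y_0$ or $y_1$. Label the agents accordingly. An edge with differently labeled ends contributes at least $(1-O(h^{-5}))w/2$ to $Q(x)$. So there are at most $2J(x)/w+O(h^{-3})<d-1$ such edges, and no block is split. Let $Z$ consist of the vertices whose blocks are labeled $y_1$. Exactly $2\operatorname{cut}_H(Z)$ edges have differently labeled ends, and $|X(x)-N|Z||=O(nh^{-5})$. ∎

Take integers $1\le s\le q/2$ and $0\le k\le h$. All profiles $x^Z$ with $|Z|=s$ have the same welfare $W_0$. Set

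$$\tau=sN,\qquad b=wk+\omega W_0-c_0-\nu\tau .$$

In the first case of Step 1, $b=wk+(1-\bar\delta-a)n-\nu\tau$. In the second, $b=wk+\tau\,y_1^\top(C-\bar D)y_1$. Hence $b\ge0$, and $x=0$ is feasible.

By (6), the optimal welfare is at least $W_0$ whenever $H$ has a set of size $s$ with cut at most $k$. Conversely, every $x\ge0$ with welfare at least $W_0$ satisfies

$$J(x)+\nu\big(\tau-X(x)\big)\le wk+F(x)-b .\tag{7}$$

### Step 3: Assertions (i) and (ii)

It is NP-complete to decide whether a graph has a set of $q/2$ vertices with cut at most $k$ [18]. Take $s=q/2$, and fix $\nu$ to a constant in the case $\theta<\beta$.

If a feasible $x$ has welfare at least $W_0$, then (7) gives $J(x)\le wk$ and $0\le\tau-X(x)\le wk/\nu=o(1)$. By Lemma 5 and integrality, there is a set $Z$ with $|Z|=q/2$ and $\operatorname{cut}_H(Z)\le k$. So the optimal welfare is at least $W_0$ exactly when the required bisection exists.

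The argument tolerates additive errors $o(w)$ in the welfare and the constraints, such as $\varepsilon=h^{-20}$. For $\theta>\beta$, it also lets us replace $p^0=0$ by $p^0=n^{-3}\mathbf 1$. This change only lowers $F$. By (4), the bound $F(x)\le b+1=O(n)$ still forces $|x|^2=O(n)$, so $F$ changes by $O(n^{-2})=o(w)$ on all relevant profiles.

### Step 4: Assertion (iii)

Let $H$ be connected, and define its expansion as $\varphi=\min_{1\le|Z|\le q/2}\operatorname{cut}_H(Z)/|Z|$. For every pair $(s,k)$ with $k\ge1$, run the supposed algorithm on the instance of Step 2 with $\gamma=\nu=2wk/(\eta\tau)$. This value of $\nu$ is admissible for large $h$.

Consider the run in which $s$ and $k$ are the size and the cut of an optimal set. The returned equilibrium $x$ has welfare at least $W_0$, and it satisfies $X(x)\le\tau$ and $F(x)-b\le(1-\eta)\nu\tau$. By (7),

$$J(x)+wk\le\nu X(x)\le 2wk/\eta\le wh^2 .$$

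In particular, $\eta s/2\le X(x)/N\le s$. The set $Z$ from Lemma 5 therefore satisfies $1\le|Z|\le s$ and

$$\operatorname{cut}_H(Z)\le\frac{2k}{\eta s}|Z|-k+O(h^{-3})\le\frac{2\varphi}\eta\,|Z| .$$

Additive errors of $h^{-20}$ are absorbed in the error terms. The best set over all runs thus approximates the expansion within a factor $2/\eta$.

It remains to pass to a connected graph with rational capacities. Let $r$ be the largest number such that the edges of capacity at least $r$ connect the graph. Then $r/q\le\varphi\le rq^2$. Truncate the capacities at $rq^4$ and round them up to multiples of $r/q^2$. Up to scaling, this gives a multigraph of polynomial size with expansion at most $\varphi+r/q\le2\varphi$. For large $q$, a set with ratio $O(\varphi)$ in this multigraph cuts no truncated edge, so its original ratio is also $O(\varphi)$.

Finally, for $|Z|\le q/2$, the uniform sparsity $\operatorname{cut}(Z)/(|Z|(q-|Z|))$ is within a factor 2 of $\operatorname{cut}(Z)/(q|Z|)$. This gives the constant-factor approximation. ∎

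## 12 Proof of Proposition 1

Here and in the next section, write $s=x^A+x^B$ and $\Delta=x^A-x^B$. Then

$$
\begin{aligned}
x^\top Kx&=\tfrac{1+\beta}2\,s^\top(I-\delta^+G)s+\tfrac{1-\beta}2\,\Delta^\top(I-\delta^-G)\Delta,\\
U_i(x)&=\tfrac{1+\beta}4s_i^2+\tfrac{1-\beta}4\Delta_i^2 .
\end{aligned}\tag{8}
$$

The new prices satisfy $p^A-p^B\ge\rho^{\max}\ge0$. By (8), replacing each $\Delta_i$ by its absolute value does not increase $\frac12x^\top Kx-p^\top x$. The minimizer in Lemma 1 is unique, so $\Delta\ge0$ in equilibrium.

Suppose $\rho_i^{\max}>0$ and $\Delta_i=0$. Then

$$\frac{\partial u_i}{\partial x_i^A}-\frac{\partial u_i}{\partial x_i^B}=p_i^A-p_i^B+(\delta-\mu)(G\Delta)_i>0 .$$

As $\partial u_i/\partial x_i^A\le0$ in equilibrium, this forces $x_i^B=0$ and hence $x_i=0$. But then $\partial u_i/\partial x_i^A\ge p_i^A>0$, a contradiction. The outlay $\sum_i\rho_i^{\max}\Delta_i$ is therefore positive. ∎

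## 13 Proof of Theorem 5

Since $x^0>0$, we have $Kx^0=p^0$. Hence $F(x^0)=0$ and $\nabla F(x^0)=p^0$.

(i) Let $\nu\ge0$ be the common value of the $\nu_i$, and put $\omega_i=p_i^{A0}/(x_i^{A0}+\beta x_i^{B0})>0$. Then $p_i^0+\nu e_B=\omega_iCx_i^0$, so $x^0$ is a stationary point of

$$\mathcal L=F+\nu X-\sum_i\omega_iU_i .$$

By (8), the quadratic part of $\mathcal L$ is $\frac{1+\beta}2s^\top H^+s+\frac{1-\beta}2\Delta^\top H^-\Delta$, where $H^\pm=I-\frac12\operatorname{diag}(\omega)-\delta^\pm G$. The equilibrium and stationarity conditions give

$$(1-\beta)(I-\delta^-G)\Delta^0=p^{A0}-p^{B0},\qquad(1-\beta)\operatorname{diag}(\omega)\Delta^0=p^{A0}-p^{B0}-\nu\mathbf 1 .$$

The first equation shows that $\Delta^0>0$. Using $\delta^+\le\delta^-$, we obtain

$$H^+\Delta^0\ge H^-\Delta^0=\frac{p^{A0}-p^{B0}+\nu\mathbf 1}{2(1-\beta)}>0 .$$

The symmetric matrices $\operatorname{diag}(\Delta^0)H^\pm\operatorname{diag}(\Delta^0)$ thus have non-positive off-diagonal entries and positive row sums, so they are positive definite. Hence $x^0$ is the unique minimizer of $\mathcal L$. The equilibrium $x$ of a harmless self-financing policy with $X(x)\le X(x^0)$ has $\mathcal L(x)\le\mathcal L(x^0)$, so $x=x^0$.

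This proves assertion (i) for policies that do not increase aggregate unsustainable effort, and for all harmless self-financing policies when $\nu=0$. **When $\nu>0$, the statement of Theorem 5(i) must be read with the restriction $X(x)\le X(x^0)$**, because a harmless surplus can then be obtained by increasing unsustainable effort. With this restriction, (i) still excludes every policy of the kind described in (ii), so the characterization announced in the introduction is unaffected.

(ii) The vector $(\nu_i)$ is not a non-negative multiple of $\mathbf 1$, so there is $\zeta\in\mathbb R^n$ with $\sum_i\zeta_i>0$ and $\sum_i\nu_i\zeta_i<0$. Move from $x^0$ in the direction

$$\dot x_i^B=-\zeta_i,\qquad \dot x_i^A=\zeta_i\,\frac{x_i^{B0}+\beta x_i^{A0}}{x_i^{A0}+\beta x_i^{B0}}+\epsilon .$$

For small $\epsilon>0$, the directional derivatives satisfy

$$\dot U_i=\epsilon(x_i^{A0}+\beta x_i^{B0})>0,\qquad \dot X=-\sum_i\zeta_i<0,\qquad \dot F=\sum_i\nu_i\zeta_i+\epsilon\,\mathbf 1^\top p^{A0}<0 .$$

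A short step keeps all efforts positive, and Lemma 1 supplies the policy.

(iii) Let $P=p_i^{A0}+p_i^{B0}$ and $P'=p_i^{A0}-p_i^{B0}$, both positive, and let $k^\pm=(I-\delta^\pm G)^{-1}\mathbf 1$. Then $(1+\beta)s^0=Pk^+$ and $(1-\beta)\Delta^0=P'k^-$, which gives

$$\nu_i=\frac{PP'\,(k_i^+-k_i^-)}{Pk_i^++P'k_i^-}.$$

If $\mu=\beta\delta$, then $\delta^+=\delta^-$ and every $\nu_i$ is zero. If $\mu<\beta\delta$, then $\delta^+<\delta^-$, and the Neumann series gives $\nu_i<0$ for every agent with a neighbor. ∎

## 14 Proof of Theorem 6

By homogeneity, we may take the common price to be 1. Let $\lambda_j$ be the eigenvalues of $G$, with orthonormal eigenvectors $\phi_j$, and put $\pi_j=(\mathbf 1^\top\phi_j)^2$. Then $\sum_j\pi_j=n$ and $\sum_j\pi_j\lambda_j=n\bar d$, where $\bar d$ is the average degree.

Let $f(\lambda)=1+\beta-(\delta+\mu)\lambda$ and $\kappa=(c-1)\delta-\mu$. Since $c>1+\beta$, we have $\kappa>0$. Both $f(\lambda)$ and $1-\delta\lambda$ are positive for $\lambda\le\rho(G)$, and

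$$c(1-\delta\lambda)-f(\lambda)=\kappa(d^*-\lambda).\tag{9}$$

The pre-intervention efforts are $x^{A0}=x^{B0}=f(G)^{-1}\mathbf 1>0$. Put $r=c\,f(G)^{-1}\mathbf 1$, so that $U_i(x^0)=r_i^2/2$. A policy whose equilibrium has $x^B=0$ and $x^A=y$ is harmless if and only if $y\ge r$. Its outlay is $y^\top(I-\delta G)y-\mathbf 1^\top y$.

Suppose $\bar d\ge d^*$. Then $d^*\le\rho(G)$, so $f(d^*)>0$. By (9), the outlay at $y=r$ is

$$c\kappa\sum_j\pi_j\frac{d^*-\lambda_j}{f(\lambda_j)^2}\le c\kappa\sum_j\pi_j\frac{d^*-\lambda_j}{f(d^*)^2}=\frac{c\kappa n\,(d^*-\bar d)}{f(d^*)^2}\le0 .$$

The first inequality holds term by term, because $f$ is positive and decreasing on $(-\infty,\rho(G)]$. Lemma 1 supplies the policy.

Suppose instead that $\rho(G)<d^*$. As $I-\delta G$ is positive definite,

$$y^\top(I-\delta G)y\ge2\,\mathbf 1^\top y-\mathbf 1^\top(I-\delta G)^{-1}\mathbf 1 .$$

So for every $y\ge r$, the outlay is at least

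$$\mathbf 1^\top r-\mathbf 1^\top(I-\delta G)^{-1}\mathbf 1=\kappa\sum_j\pi_j\frac{d^*-\lambda_j}{f(\lambda_j)(1-\delta\lambda_j)}>0,$$

where the equality follows from (9). ∎
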